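\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\pred}{\operatorname{pred}}
\newcommand{\subdeg}{\operatorname{subdeg}}
\newcommand{\Sp}{\mathcal{S}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Connectedness of Timetables with Limited Rooms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uhlenthaler and Wanka proved that clash-free timetables are connected by
Kempe-exchanges when the number of timeslots exceeds a parameter called
subdegeneracy. Their theorem disregards rooms. We extend it to fully feasible
timetables, in which every event needs an available room of its own at every
step. Our condition charges an event one timeslot for each earlier conflicting
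event, and a fraction of a timeslot for each other event of its room pool. It
contains their theorem as the case of plentiful rooms. For $r\ge2$
interchangeable rooms and $p\ge d+2$ unrestricted timeslots it is exact:
connectedness holds for all $d$-degenerate conflict graphs on $n\le pr$ events
if and only if $n<d+(p-d)r$. For room requirements that do not depend on the
timeslot, we give a second condition in terms of their Hall ratio, which is
best possible for single-event moves. We also compute the subdegeneracy in
linear time, which settles an open problem of the same authors.
\end{abstract}

\section{Introduction}

A university timetable gives each event a timeslot and a room. It is
\emph{feasible} if conflicting events have different timeslots, no room is
booked twice at the same time, and all availability requirements are met. Many
solvers improve a feasible timetable by Kempe-exchanges and reject every
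exchange that destroys feasibility. Such a solver can reach all solutions only
if the resulting search space is connected.

M\"uhlenthaler and Wanka~\cite{MW} studied this question for a relaxation in
which rooms are ignored. Las Vergnas and Meyniel~\cite{LM} had shown that the
$p$-colorings of a $d$-degenerate graph are connected by Kempe-exchanges if
$p>d$. The main theorem of~\cite{MW} adds timeslot availability and replaces
the degeneracy by the \emph{subdegeneracy}. That paper leaves open how to
include rooms, even interchangeable ones, and whether the subdegeneracy can be
computed efficiently.

The relaxation is now much better understood. Cranston and
Mahmoud~\cite[Corollary~2]{CM} showed that list colorings are connected if, in
some ordering, each vertex has more colors than earlier neighbors. Lists whose
size equals the degree were treated for regular graphs in~\cite{CM}, for
$4$-connected graphs in~\cite{CFM}, and for $3$-connected graphs
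in~\cite{Wang}. Bounds on the number of exchanges appear in~\cite{BDL}. None of
these results limits the size of a color class, so the paths they provide may
pass through timetables that cannot be given rooms. Fuchs et al.~\cite{Fuchs}
study the complexity of a swap operation that preserves class sizes. The
closest general tool we know that does cover rooms is the theorem of Buys, Kang
and Ozeki~\cite{BKO} on independent transversals. For $n$ events, $r$
interchangeable rooms and a conflict graph of maximum degree $\Delta$, it
requires about $2\Delta+2n/r$ timeslots.

We remove the assumption of unlimited rooms from the theorem of~\cite{MW}. Our
main result, Theorem~\ref{thm:main}, allows each event an arbitrary set of
available pairs of a timeslot and a room. With plentiful rooms it becomes the
condition of~\cite{CM}, which implies that of~\cite{MW}. With $r$
interchangeable rooms and unrestricted timeslots it gives connectedness for
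\[
  p>d+\frac{n-d}{r},
\]
and this threshold is exact for $r\ge2$ and $p\ge d+2$. As in~\cite{LM}, we
insert the events one by one into a sequence of exchanges. With one more
timeslot, the single-vertex argument of~\cite{DFFV,CHJ} could be combined with
our count of blocked timeslots. At the threshold, larger exchanges are needed,
and an event inserted later can make them overfill a timeslot. We overcome this
by proving that the connecting sequence can be chosen so that large exchanges
leave room for all later events.

We then consider room requirements that do not depend on the timeslot. Hall's
condition gives a lower bound $\rho$ on the number of timeslots of any feasible
timetable, and one might expect that $p>d+\rho$ suffices when all timeslots are
available. This is false: the search space can be disconnected with $\rho\le2$
and $p=(3d+1)/2$. We prove that $p\ge2d+\rho$ does suffice for $d\ge1$, even if
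only one event is moved at a time, and that this is best possible for such
moves.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:conn} proves the
two conditions and computes the subdegeneracy. Section~\ref{sec:results}
applies the conditions to common room models and shows how far they are tight.

\section{Background}
\label{sec:background}

\subsection{The University Timetabling Problem}

\begin{definition}
An \emph{instance} consists of a set $E$ of $n$ events, a set $R$ of rooms, a
set $P$ of $p$ timeslots, a simple \emph{conflict graph} $G$ with vertex set
$E$, and a nonempty set $A(v)\subseteq P\times R$ of available
\emph{resources} for each event $v$. A \emph{feasible timetable} gives each
event $v$ a resource from $A(v)$, so that distinct events have distinct
resources and adjacent events have distinct timeslots.
\end{definition}

Let $R_t(v)$ be the set of rooms available to $v$ in timeslot $t$, and let
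$\alpha(v)=\{t: R_t(v)\ne\emptyset\}$. The timeslots are \emph{unrestricted} if
$\alpha(v)=P$ for all $v$. The instance is \emph{separable} if each $A(v)$ has
the form $\alpha(v)\times R(v)$. If moreover $R(v)=R$ for all $v$, the rooms
are \emph{interchangeable}.

A set $X$ of events \emph{fits} into $t$ if the sets $R_t(v)$, $v\in X$, have
distinct representatives. Link two events if they have an available resource in
common. The connected components of this relation are the \emph{pools}, and
$Q(v)$ denotes the pool of $v$. A set fits into $t$ exactly when its
intersection with every pool does.

\subsection{Vertex Coloring and Reconfiguration}

We regard timeslots as colors. A proper coloring $c:E\to P$ of $G$ is
\emph{feasible} if $c^{-1}(t)$ fits into $t$ for every $t$. Given two colors
$a$ and $b$, a \emph{Kempe-exchange} swaps them on one connected component of
the subgraph induced by the events colored $a$ or $b$. It is \emph{elementary}
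if the component is a single event. The \emph{search space} $\Sp$ has the
feasible colorings as nodes, and two of them are adjacent if they differ by one
Kempe-exchange. Thus, as in~\cite{MW}, timetables that differ only in their
rooms are identified. In the notation of that paper,
$\Sp=\mathcal K_p(G)[C_\pi\cap C_\rho]$.

For a given vertex ordering, let $N^-(v)$ be the set of earlier neighbors of
$v$, and let $\pred(v)=|N^-(v)|$. Taking minima over all orderings, put
\[
 \deg(G)=\min\max_v\pred(v),\qquad
 \lambda=\min\max_v\bigl(\pred(v)+p-|\alpha(v)|\bigr).
\]
The first number is the degeneracy. The second is the parameter $\lambda$
of~\cite{MW} when only the clique representing the timeslots is held fixed. For
unrestricted timeslots the two coincide.

Let $H$ be a graph and $F\subsetneq V(H)$. Call an ordering of $V(H)$
\emph{admissible} if every vertex outside $F$ that has an earlier neighbor
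outside $F$ comes after all its neighbors in $F$. The \emph{subdegeneracy}
$\subdeg(F,H)$ is the minimum of $\max_{v\notin F}\pred(v)$ over all admissible
orderings. We will generalize the following theorem.

\begin{theorem}[{\cite[Theorem~4]{MW}}]
\label{thm:mw}
If $p>\subdeg(F,H)$, then any two proper $p$-colorings of $H$ that agree on $F$
are joined by Kempe-exchanges that recolor no vertex of $F$.
\end{theorem}

\section{The Connectedness of Feasible Timetables}
\label{sec:conn}

\subsection{A condition for arbitrary availability requirements}

An event with few rooms to choose from contributes more to blocking a timeslot
than an event with many. Accordingly, we define the \emph{weight} of an event
and of a set of events by
\[
 w(v)=\frac{1}{\min_{t\in\alpha(v)}|R_t(v)|},\qquad w(X)=\sum_{v\in X}w(v).
\]
A set $X$ is \emph{light} if $w(X\setminus\{x\})<1$ for some event $x$, which
need not belong to $X$. Subsets of light sets are light.

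\begin{lemma}
\label{lem:light}
If $X$ is light and $t\in\alpha(u)$ for all $u\in X$, then $X$ fits into $t$.
\end{lemma}

\begin{proof}
Otherwise Hall's theorem gives a set $Y\subseteq X$ with $|Y|>j$, where
$j=|\bigcup_{u\in Y}R_t(u)|\ge1$. Every event of $Y$ has weight at least $1/j$.
Hence $w(X\setminus\{x\})\ge(|Y|-1)/j\ge1$ for every $x$.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose that the events can be ordered so that every event $v$ satisfies
\begin{equation}
\label{eq:main}
 |\alpha(v)|>\pred(v)+w\bigl(Q(v)\setminus N^-(v)\bigr).
\end{equation}
Then $\Sp$ is nonempty and connected. If \eqref{eq:main} is waived for an
initial segment of events that have one available timeslot each, then any two
feasible colorings are still joined by a path in $\Sp$.
\end{theorem}

\begin{remark}
Condition~\eqref{eq:main} counts the later events of the pool as well, and they
cannot be left out. Take two unrestricted timeslots and four interchangeable
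rooms. Let $G$ consist of a star with three leaves and three isolated vertices,
ordered as center, leaves, isolated vertices. Without the later events,
\eqref{eq:main} would hold everywhere. However, every feasible coloring has
classes of sizes three and four, and exchanging the star would add two events
to one of them. So the center can never move, although it can be in either
timeslot.
\end{remark}

The example shows that a feasible exchange on an initial segment need not
survive the insertion of further events. We therefore work with a smaller
family of exchanges. Let $v_1,\dots,v_n$ be the ordering, and put
$V_i=\{v_1,\dots,v_i\}$ and $G_i=G[V_i]$. Feasible colorings of $G_i$ are
defined as for $G$. Pools and weights always refer to the whole instance.

\begin{definition}
A \emph{step} on $G_i$ is a Kempe-exchange from a feasible coloring $c$ of
$G_i$ to a feasible coloring $c'$ of $G_i$. Let $a,b$ be its colors and $K$ its
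component. The \emph{reserve} of a pool $Q$ is
\[
 Z_Q=\{u\in Q\cap V_i: c(u)\in\{a,b\}\}\cup(Q\setminus V_i).
\]
The step is \emph{safe} if, for every pool $Q$, either $|K\cap Q|\le1$ or $Z_Q$
is light.
\end{definition}

The reserve contains every event of $Q$ that could have color $a$ or $b$ in an
extension of $c$. It can only shrink when $c$ is extended.

\begin{lemma}
\label{lem:lift}
Suppose that $v_i$ satisfies~\eqref{eq:main}. For every safe step from $c$ to
$c'$ on $G_{i-1}$ there is a safe step on $G_i$ from an extension of $c$ to an
extension of $c'$.
\end{lemma}

\begin{proof}
Let $a,b,K$ describe the given step. Write $v=v_i$ and $Q=Q(v)$, and let $Z$ be
the reserve of $Q$ for this step, so that $v\in Z$. If $c$ has a feasible
extension that gives $v$ a color outside $\{a,b\}$, we use this color to extend
both $c$ and $c'$. The component $K$ is unchanged and the step remains safe.
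Assume from now on that there is no such extension.

Let $j=|\alpha(v)\cap\{a,b\}|$, and let $m$ be the number of events in $N^-(v)$
colored $a$ or $b$. At least $|\alpha(v)|-j-(\pred(v)-m)$ colors
$t\in\alpha(v)\setminus\{a,b\}$ do not occur on $N^-(v)$. For each of them,
$(c^{-1}(t)\cap Q)\cup\{v\}$ does not fit into $t$, and so
$w(c^{-1}(t)\cap Q)\ge1$ by Lemma~\ref{lem:light}. These sets
$c^{-1}(t)\cap Q$ lie in $Q\setminus N^-(v)$, and they are disjoint from each
other and from $Z$. Together with~\eqref{eq:main}, this gives
\begin{equation}
\label{eq:reserve}
 0<w\bigl(Z\setminus N^-(v)\bigr)
 \le w\bigl(Q\setminus N^-(v)\bigr)-\bigl(|\alpha(v)|-\pred(v)-j+m\bigr)<j-m.
\end{equation}
Since $j\le2$, three cases remain.

\begin{enumerate}
\item $j=1$ and $m=0$. Then $w(Z)<1$. Extend both colorings by giving $v$ the
color in $\alpha(v)\cap\{a,b\}$. The events of $Q$ with this color form a
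subset of the light set $Z$, so both extensions are feasible by
Lemma~\ref{lem:light}. As $v$ has no neighbor colored $a$ or $b$, the component
$K$ is unchanged and the step remains safe.

\item $j=2$ and $m=1$. Let $x$ be the earlier neighbor colored $a$ or $b$.
By~\eqref{eq:reserve} we have $w(Z\setminus\{x\})<1$, so $Z$ is light. In each
of the two colorings, give $v$ the color of $\{a,b\}$ that $x$ does not have.
Both extensions are feasible by Lemma~\ref{lem:light}. In the subgraph colored
$a$ and $b$, the event $v$ is a leaf attached to $x$. The extensions therefore
differ by one Kempe-exchange, on $K\cup\{v\}$ if $x\in K$ and on $K$ otherwise.
This step is safe, because $Z$ is light and nothing has changed for the other
pools.

\item $j=2$ and $m=0$. Then $w(Z)<2$. It suffices to find a color in $\{a,b\}$
that extends both $c$ and $c'$ feasibly, because $K$ is then unchanged. If $Z$
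is light, either color will do. Otherwise $|K\cap Q|\le1$, since the given step
is safe. Name the colors so that the event in $K\cap Q$, if there is one, moves
from $b$ to $a$. Put $X_a=c^{-1}(a)\cap Q$ and $X_b=c^{-1}(b)\cap Q$. If
$X_b\cup\{v\}$ fits into $b$, then $b$ extends both colorings. If
$X_a\cup(K\cap Q)\cup\{v\}$ fits into $a$, then $a$ does. If neither set fits,
then neither is light. Removing $v$ from the first and $K\cap Q$ from the
second gives $w(X_b)\ge1$ and $w(X_a\cup\{v\})\ge1$. These are disjoint subsets
of $Z$, which contradicts $w(Z)<2$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take two feasible colorings of $G$. We show by induction on $i$ that their
restrictions to $V_i$ are joined by safe steps. On the exempt initial segment,
which may be empty, the restrictions coincide. Given a sequence of safe steps
on $G_{i-1}$, lift each of them by Lemma~\ref{lem:lift}. Two distinct feasible
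extensions of the same coloring of $G_{i-1}$ differ by an elementary exchange
at $v_i$, which is safe. Inserting such exchanges before, between and after the
lifted steps gives the required sequence on $G_i$.

If no event is exempt, a feasible coloring can be built greedily. At least
$|\alpha(v)|-\pred(v)$ available timeslots contain no earlier neighbor of $v$.
By Lemma~\ref{lem:light}, each of them that cannot receive $v$ holds weight at
least $1$ from $Q(v)\setminus N^-(v)$. By~\eqref{eq:main}, one of them can
receive $v$.
\end{proof}

Since weights are at most $1$, the right-hand side of~\eqref{eq:main} does not
increase when $N^-(v)$ shrinks. A suitable ordering can thus be found in
polynomial time, if there is one, by repeatedly deleting an event that would
satisfy~\eqref{eq:main} in the last position. Pools and weights are kept fixed
during this process.

Let $W$ be the largest weight of a pool. An ordering that attains $\lambda$ has
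$|\alpha(v)|-\pred(v)\ge p-\lambda$ for all $v$, which gives a simpler
condition.

\begin{corollary}
\label{cor:W}
If $p>\lambda+W$, then $\Sp$ is nonempty and connected.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:mw} is a special case of Theorem~\ref{thm:main}. Given two
colorings of $H$ that agree on $F$, take $G=H-F$, and let $\alpha(v)$ be the
nonempty set of colors not used on the neighbors of $v$ in $F$. Give every
event two private rooms, so that~\eqref{eq:main} reads
$|\alpha(v)|>\pred(v)+\frac12$. Restrict an optimal admissible ordering to $G$.
If $v$ has no earlier neighbor in $G$, the inequality is clear. Otherwise all
its neighbors in $F$ precede it, and
$\pred(v)+p-|\alpha(v)|\le\subdeg(F,H)\le p-1$. Finally, a component exchanged
in $\Sp$ has both colors available at each of its events. It has therefore no
neighbor in $F$ of either color, and the exchange is also a Kempe-exchange in
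$H$.
\end{remark}

\subsection{A condition in terms of the Hall ratio}

For a separable instance, define the \emph{Hall ratio} of the room requirements
as
\[
 \rho=\max_{\emptyset\ne X\subseteq E}\frac{|X|}{|\bigcup_{v\in X}R(v)|}.
\]
Every feasible timetable needs $p\ge\rho$. When many small sets $R(v)$ overlap
to form one large pool, $W$ can be much larger than $\rho$. For such instances
we choose a \emph{home room} for every event and send the events home one at a
time. The ordering used for this purpose changes with the timetable. Let $e(X)$
denote the number of edges of $G[X]$.

\begin{theorem}
\label{thm:home}
In an arbitrary instance, let $f:E\to R$ map at most $s$ events to each room,
and put $L(v)=\{t:(t,f(v))\in A(v)\}$. Suppose that
\begin{equation}
\label{eq:home}
 \sum_{v\in X}|L(v)|>2e(X)+s|X|\qquad\text{for all nonempty }X\subseteq E.
\end{equation}
Then $\Sp$ is nonempty and connected, even by elementary exchanges alone.
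\end{theorem}

\begin{proof}
We work with timetables including their rooms. A \emph{relocation} gives one
event a new resource and preserves feasibility. It changes the coloring by an
elementary exchange or not at all.

Let $g:E\to R$ be any map. For $v\in X\subseteq E$ put
\[
 b_X(v)=|N(v)\cap X|+|\{u\in X: g(u)=f(v)\}|.
\]
Each $u$ is counted in the second term for at most $s$ events $v$, so
$\sum_{v\in X}b_X(v)\le2e(X)+s|X|$. By~\eqref{eq:home}, every nonempty $X$
contains an event $v$ with $b_X(v)<|L(v)|$. Deleting such events in turn gives
an ordering $v_1,\dots,v_n$, depending on $g$, with $b_{V_i}(v_i)<|L(v_i)|$ for
all $i$. This has the following consequence.
\begin{quote}
$(\ast)$ In every feasible timetable of $V_{i-1}$ or $V_i$ whose rooms are
given by $g$, some timeslot of $L(v_i)$ contains no neighbor of $v_i$ and has
the room $f(v_i)$ empty.
\end{quote}

Call a sequence of relocations a \emph{$g$-sequence} if the rooms are given by
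$g$ before each relocation. Suppose that $g(v_i)=f(v_i)$, and take a feasible
timetable of $V_i$ with rooms given by $g$. Any $g$-sequence on $V_{i-1}$ that
starts at its restriction lifts to a $g$-sequence on $V_i$, by the argument
of~\cite{DFFV,CHJ}. Indeed, $v_i$ can obstruct a relocation into timeslot $t$
only if it is in $t$. In that case we first relocate $v_i$, within its room, to
a timeslot provided by~$(\ast)$. This timeslot differs from $t$, because $v_i$
itself occupies the room in $t$.

Now take a feasible timetable of $E$ with room map $g\ne f$. In the ordering
for $g$, let $v_j$ be the last event with $g(v_j)\ne f(v_j)$. In the
restriction to $V_j$, we can relocate $v_j$ to the room $f(v_j)$ by~$(\ast)$.
This is a $g$-sequence of length one, and we lift it through
$v_{j+1},\dots,v_n$. Afterwards $v_j$ is in its home room and no other event
has changed rooms. Repeating this with the new room map, we reach a timetable
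whose room map is $f$.

It remains to treat timetables with room map $f$, for which we use the ordering
for $g=f$. One such timetable can be built greedily by~$(\ast)$. Any two are
joined by relocations that keep all rooms, by induction on $i$: lift the
sequence for $V_{i-1}$, and then relocate $v_i$ to its target timeslot if
necessary.
\end{proof}

\begin{corollary}
\label{cor:rho}
If a separable instance has at least one conflict and
$p\ge\lambda+\deg(G)+\rho$, then $\Sp$ is nonempty and connected by elementary
exchanges. For unrestricted timeslots the condition is $p\ge2\deg(G)+\rho$.
\end{corollary}

\begin{proof}
Let $s=\lceil\rho\rceil$, so that $p-\lambda\ge\deg(G)+s$. Hall's theorem,
applied to $s$ copies of each room, gives a map $f$ with $f(v)\in R(v)$ and at
most $s$ events per room. Then $L(v)=\alpha(v)$. In an ordering that attains
$\lambda$,
\[
 \sum_{v\in X}|\alpha(v)|\ge\sum_{v\in X}\bigl(p-\lambda+\pred(v)\bigr)
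 \ge(\deg(G)+s)|X|+e(X).
\]
Since $e(X)\le\deg(G)(|X|-1)<\deg(G)|X|$, condition~\eqref{eq:home} holds.
\end{proof}

\subsection{Computing the subdegeneracy}

In~\cite{MW}, the subdegeneracy is bounded from above by deleting vertices of
minimum degree. One additional rule makes this procedure exact.

\begin{theorem}
Let $\mathcal U$ be the family of nonempty sets $U\subseteq V(H)\setminus F$
such that $H[U]$ has no isolated vertex. Then
\[
 \subdeg(F,H)=\max_{U\in\mathcal U}\ \min_{v\in U}|N(v)\cap(F\cup U)|,
\]
where an empty maximum is $0$. This value and an optimal ordering can be
computed in linear time.
\end{theorem}

\begin{proof}
Let $k$ be the right-hand side. In an admissible ordering, the last vertex of
any $U\in\mathcal U$ has an earlier neighbor outside $F$. It thus follows all
its neighbors in $F\cup U$. Hence $\subdeg(F,H)\ge k$.

Conversely, start with $U=V(H)\setminus F$ and delete vertices until $U$ is
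empty. If $H[U]$ has an isolated vertex, delete it and add it to a set $I$.
Otherwise delete a vertex $v$ minimizing $|N(v)\cap(F\cup U)|$, which is then
at most $k$. Order $V(H)$ by listing first $I$, then $F$, and then the other
vertices in reverse order of deletion.

Each vertex of $I$ was deleted after all its neighbors outside $F$. So $I$ is
independent, its vertices have no earlier neighbors, and the ordering is
admissible. For the same reason, the earlier neighbors of any $v\notin F\cup I$
all belonged to $F\cup U$ when $v$ was deleted. There are at most $k$ of them.

For the running time, maintain $|N(v)\cap U|$ for each $v\in U$, a list of the
isolated vertices, and buckets indexed by $|N(v)\cap(F\cup U)|$. A deletion
updates only the neighbors of the deleted vertex, and it lowers the index of
the first nonempty bucket by at most one. The total time is linear.
\end{proof}

\section{Results}
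\label{sec:results}

We first apply Theorem~\ref{thm:main} to $r$ interchangeable rooms and
unrestricted timeslots. The feasible colorings are then the proper colorings
with classes of size at most $r$. This is the bounded coloring problem whose
reconfiguration variant was proposed in~\cite{MW}.

\begin{theorem}
\label{thm:bounded}
Consider instances with $r$ interchangeable rooms, $p$ unrestricted timeslots,
$n$ events and $\deg(G)\le d$. If $n<d+(p-d)r$, then $\Sp$ is nonempty and
connected. If $r\ge2$, $p\ge d+2$ and $d+(p-d)r\le n\le pr$, then $\Sp$ is
disconnected for some such instance.
\end{theorem}

\begin{proof}
In a degeneracy ordering, the right-hand side of~\eqref{eq:main} equals
$\pred(v)+(n-\pred(v))/r$, which is at most $d+(n-d)/r$. This proves the first
claim.

For the second, join a clique of size $d$ completely to an independent set $I$
of size $(p-d)r$. Add isolated events to reach $n$. There are at most $d(r-1)$
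of these, so they fit into the timeslots of the clique. In every feasible
coloring, $I$ fills the other $p-d$ timeslots, and every partition of $I$ into
sets of size $r$ occurs. An exchange between two of these timeslots would move
a single event into a full timeslot. An exchange between one of them and a
timeslot of the clique moves either the whole part of $I$ or none of it. The
partition of $I$ is therefore constant on each component of $\Sp$. As $r\ge2$
and $p-d\ge2$, there is more than one partition.
\end{proof}

If we omit the isolated events and give each clique event a private room
instead, the same argument applies, with $\lambda=d$ and $W=p-d$. So the
inequality in Corollary~\ref{cor:W} cannot be weakened to $p\ge\lambda+W$.

Next, we evaluate Corollary~\ref{cor:W} for two other common room models.

\begin{corollary}
A separable instance has a nonempty connected search space in each of the
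following cases.
\begin{enumerate}
\item The rooms are partitioned into types, each $R(v)$ is one type, and
$p>\lambda+\rho$.
\item The $r$ rooms are ordered by size, each $R(v)$ consists of the $|R(v)|$
largest rooms, and $p>\lambda+\rho(1+\ln r)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case each pool uses one type, so $W\le\rho$. In the second, let
$n_j\le\rho j$ be the number of events with $|R(v)|\le j$. Then
\[
 W\le\sum_{j=1}^r\frac{n_j-n_{j-1}}{j}
 =\frac{n_r}{r}+\sum_{j=1}^{r-1}\frac{n_j}{j(j+1)}
 \le\rho\sum_{j=1}^r\frac1j\le\rho(1+\ln r).\qedhere
\]
\end{proof}

As an illustration, the instance \texttt{toy} analyzed in~\cite{MW} has $16$
events and $20$ timeslots, and the ordering given there shows $\lambda\le11$.
With two or more interchangeable rooms we have $W\le8$. By
Corollary~\ref{cor:W}, its feasible timetables are then connected.

Finally, we show that the Hall ratio cannot replace $W$ in
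Corollary~\ref{cor:W} in general, and that Corollary~\ref{cor:rho} is exact for
elementary exchanges.

\begin{theorem}
\label{thm:lower}
There are separable instances with unrestricted timeslots and $\deg(G)\le d$
that have the following properties.
\begin{enumerate}
\item[(i)] For all integers $d\ge1$ and $s\ge2$: $\rho\le s$, $p=2d+s-1$, and
$\Sp$ is not connected by elementary exchanges.
\item[(ii)] For all odd $d\ge3$: $\rho\le2$, $p=(3d+1)/2$, and $\Sp$ is not
connected.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P=\{1,\dots,p\}$. We construct an instance together with a feasible
coloring that admits no feasible exchange of the relevant kind. This suffices,
since permuting the colors gives another feasible coloring.

\emph{Rooms.} The events come in \emph{groups}. Different groups use disjoint
sets of rooms, and each group has one \emph{common room}. A group consists of
\emph{units} of distinct colors. A unit is either a \emph{single}, which is one
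event that can use only the common room, or a \emph{pair}, which consists of
two events of the same color that can use the common room and one room private
to the pair. Every unit placed in one timeslot needs the common room. Thus one
unit fits into a timeslot, but two units of the same group do not.

\emph{Templates.} The events will be arranged in layers, and the edges will be
determined by requests. A \emph{backward request} of a unit for color $a$ asks
for an event of color $a$ in the previous layer, to be joined to all events of
the unit. A \emph{forward request} of an event for color $b$ asks to be joined
in this way to at least one unit of color $b$. We use two templates for groups.
\begin{itemize}
\item The \emph{end template} has a single of color $1$ and a pair of every
other color. The single makes a backward request for color $2$. Each event of a
pair makes forward requests for all colors other than its own.
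\item In case (i), the \emph{middle template} has singles of colors
$1,\dots,s$. Each makes backward requests for $s+1,\dots,s+d$ and forward
requests for the $d-1$ colors $s+d+1,\dots,p$.

In case (ii), it has a pair of every color. Each pair makes backward requests
for $d$ other colors, and both its events make forward requests for the
remaining $(d-1)/2$ other colors.
\end{itemize}
The middle template makes $x$ backward and $y$ forward requests, where $(x,y)$
is $(sd,s(d-1))$ in case (i) and $(pd,p(d-1))$ in case (ii). In both cases
$y\le x-1$. A \emph{batch} consists of the $p!$ groups obtained from a template
by permuting the colors. Within a batch, the requests of either kind are spread
evenly over the ordered pairs formed by the color of the requester and the
requested color.

\emph{Edges.} Layers $1,\dots,m$ consist of $N_1,\dots,N_m$ batches of the
middle template, where $N_1,\dots,N_m$ are the consecutive integers from
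$2p^2x$ down to $x$. Take also $x^2$ batches of the end template. Their pairs
form layer $0$ and their singles form layer $m+1$. We have
\[
 2(p-1)^2x^2\le xN_1,\qquad
 yN_\ell\le(x-1)(N_{\ell+1}+1)\le xN_{\ell+1}\quad(1\le\ell<m),\qquad
 yN_m\le x^2.
\]
So, for $0\le\ell\le m$ and $a\ne b$, the units of color $b$ in layer $\ell+1$
make at least as many backward requests for $a$ as the events of color $a$ in
layer $\ell$ make forward requests for $b$. Map the former requests onto the
latter and add the corresponding edges. If there are no such forward requests,
which happens only in case (i) with $d=1$, use any event of color $a$ in layer
$\ell$.

All requests are now met, and the coloring is feasible. Edges join consecutive
layers, and each event has at most $d$ neighbors in the previous layer. Hence
$\deg(G)\le d$. Mapping the singles to their common rooms and the pairs to
their private rooms shows that $\rho\le s$ in case (i) and $\rho\le2$ in case
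(ii).

\emph{Case (i).} Let $v$ be an event and $a$ a color other than its own. Either
a request has given $v$ a neighbor of color $a$, or $v$ is a single whose group
has a unit of color $a$. In neither case can $v$ alone move to $a$.

\emph{Case (ii).} Fix two colors and consider the subgraph they induce. Call an
event of this subgraph a center if it makes a forward request for the other
color, and a leaf if its unit makes a backward request for it. No event is
both. Every edge joins a center to a leaf, every leaf has exactly one neighbor,
and every center has at least one. The other events are isolated singles of end
groups. Each component is therefore an isolated single of an end group, or a
star whose leaves form one or more whole units in the layer after the center.

Exchanging a component thus moves a whole unit into the other timeslot, which
contains another unit of the same group. The only event that can leave this
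timeslot is the center of the star. The center belongs to a different group,
because a middle group lies in one layer and an end group lies in layers $0$
and $m+1$. Two units of one group would therefore share a timeslot, and the
exchange is infeasible.
\end{proof}

\section{Conclusions}

We extended the connectedness theorem of M\"uhlenthaler and Wanka from
clash-free timetables to feasible timetables with arbitrary availability
requirements. The condition can be tested in polynomial time. For $r\ge2$
interchangeable rooms and $p\ge d+2$ unrestricted timeslots, it gives the exact
number of events up to which connectedness is guaranteed for $d$-degenerate
conflict graphs. We also obtained a condition in terms of the Hall ratio, and a
linear-time algorithm for the subdegeneracy.

Two questions remain. For separable instances with unrestricted timeslots,
Corollary~\ref{cor:rho} and Theorem~\ref{thm:lower} place the best coefficient
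$\gamma$ in a condition $p\ge\gamma\deg(G)+\rho+O(1)$ between $3/2$ and $2$. We
have determined it only for elementary exchanges, where it is $2$. Second, our
proofs may produce exponentially long sequences, and it would be useful to know
how many additional timeslots guarantee short ones when rooms are limited.

\end{document}
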